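\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tk}{\widetilde\kappa}

\begin{document}

\title{Zeros of the generating function set the exact convergence rate\\ of circular cumulant truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy oscillator populations are commonly described by keeping $N$ circular cumulants and discarding the rest. We determine how this description behaves as $N\to\infty$ at fixed noise. The setting is additive white Gaussian noise of intensity $D$, Lorentzian or identical frequencies, and a sinusoidal forcing $h$ that may depend analytically on time and on the Kuramoto order parameter. The outcome is decided by the number $\theta=\eps|h|/D$, where $\eps$ is the ratio of the geometric progression of cumulants, or, equivalently, the inverse distance to the nearest zero of the moment generating function.
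First, we prove that if $\theta<1$ initially, as it is on the Ott--Antonsen manifold, then the error on a finite time interval decays exponentially in $N$ if and only if $\theta$ stays below $1$. The upper limit of the $N$th root of the error is then exactly $\max_t\theta(t)$.
Second, where $\theta>1$ and the nearest zero is unique and simple, the truncations do not converge on any complex neighborhood of that time. If the state is steady, high-order truncations have no steady state near it.
Third, for constant forcing we express the threshold through zeros of a Bessel function. For weak noise it becomes a lemniscate of Bernoulli, whose interior contains the identical excitable rotators with nonzero frequency.
Fourth, a theorem of Lee--Yang type gives exponential convergence on every finite time interval for the Kuramoto ensemble with Ott--Antonsen initial data, at any noise intensity and any coupling below twice the critical one.
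For applications, the lesson is that a small progression ratio does not ensure convergence: it has to be smaller than $D/|h|$.
\end{abstract}

\maketitle

\section{Introduction}

A cumulant closure raises two questions. Can the discarded cumulants really vanish? Does the closed system approach the true dynamics as more cumulants are kept? For a variable on the line, the first question is settled by the Marcinkiewicz theorem~\cite{Lukacs}. The second one is harder, and the answer can be negative. Bender, Karapoulitidis, and Klevansky~\cite{Bender} found, by computing to high order, that truncated Dyson--Schwinger equations in zero dimensions approach wrong limits. They traced the failure to the growth of cumulants imposed by a zero of the generating function (see also~\cite{PengShu}).

For populations of phase oscillators, the Ott--Antonsen (OA) ansatz~\cite{OA} is an exact closure, and Gaussian noise destroys it. Tyulkina, Goldobin, Klimenko, and Pikovsky~\cite{TGKP} introduced circular cumulants, in terms of which the OA ansatz is the first member of a sequence of truncations. Goldobin and Dolmatova~\cite{GD} addressed the first question for this sequence: only its first member corresponds to a probability distribution. They also observed that circular cumulants decay as a geometric progression, both for standard distributions and in experiments, and proposed this decay as the condition under which higher truncations are applicable.

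The evidence on the second question points both ways. The formal scaling $\kappa_m\sim D^{m-1}$ describes a fixed truncation as the noise intensity $D$ tends to zero~\cite{TGKP}, and truncations with 200 cumulants have served as reference solutions~\cite{GTKP}. On the other hand, long truncations can be numerically unstable and have required artificial damping~\cite{TGP}. Different closures, built on orthogonal polynomials, have been proposed~\cite{Tokunaga}, and one such closure has been analyzed under conditions that make the drift small compared with the diffusion~\cite{RPC}. We know of no theorem that describes circular cumulant truncations as their length grows at fixed noise.

In this paper we give such a theorem, with matching upper and lower bounds. It covers time-dependent and self-consistent analytic forcing and requires no small parameter. Section~\ref{sec:rate} shows that the convergence rate is the progression ratio multiplied by $|h|/D$, provided this product is below one, and describes the failure of convergence when it exceeds one. Section~\ref{sec:steady} computes the product for steady states and finds divergence at arbitrarily weak noise and arbitrarily small progression ratio. Section~\ref{sec:Kur} proves that the product stays below one for the Kuramoto ensemble with OA initial data and coupling below twice the critical value. The main text gives the statements and the principal ideas, and the Appendices give the complete proofs.

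\section{Truncated circular cumulant chains}
\label{sec:rate}

\subsection{Equations and assumptions}

Consider an infinite population
\[
\dot\varphi_j=\omega_j+\mathrm{Im}(2he^{-i\varphi_j})+\sqrt D\,\xi_j(t),\qquad
\langle\xi_j(t)\xi_l(t')\rangle=2\delta_{jl}\delta(t-t'),
\]
with frequencies drawn from a Lorentzian distribution of center $\omega$ and half-width $\gamma\ge0$. Under the usual analyticity assumption on the frequency dependence, the order parameters $Z_m=\langle e^{im\varphi}\rangle$ obey~\cite{TGKP}
\begin{equation}
\dot Z_m=(m\lambda-Dm^2)Z_m+mhZ_{m-1}-m\bar hZ_{m+1},\qquad Z_0=1,\quad\lambda=i\omega-\gamma.
\label{eq:Z}
\end{equation}
A bar denotes complex conjugation. The same chain holds for identical oscillators with an additional Cauchy noise of intensity $\gamma$.

All our statements concern chain~\eqref{eq:Z}. Unless stated otherwise, $\lambda$ and $h$ are given real-analytic functions of $(t,\mathrm{Re}Z_1,\mathrm{Im}Z_1)\in\mathbb R^3$. This includes the Kuramoto--Sakaguchi model and coupled active rotators. A \emph{true solution} is a $C^1$ solution of~\eqref{eq:Z} with $|Z_m|\le1$ for all $m$.

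The generating function $F(k,t)=\sum_{m\ge0}Z_mk^m/m!$ is entire, obeys $|F|\le e^{|k|}$, and solves
\begin{equation}
\partial_tF=\mathcal LF\equiv k\big[hF+(\lambda-D)F'-(\bar h+Dk)F''\big],
\label{eq:F}
\end{equation}
where a prime stands for $\partial_k$. The circular cumulants are defined by $kF'/F=\sum_{m\ge1}\kappa_mk^m$, so that $\kappa_1=Z_1$. Comparing coefficients in $\partial_t(kF'/F)=k\partial_k(\mathcal LF/F)$ gives
\begin{equation}
\dot\kappa_m=V_m\equiv(m\lambda-Dm^2)\kappa_m+h\delta_{1m}-\bar hm^2\kappa_{m+1}
-m\big[\bar h(\kappa*\kappa)_{m+1}+D(\kappa*\kappa)_m\big],
\label{eq:kappa}
\end{equation}
where $(x*y)_m=\sum_{j=1}^{m-1}x_jy_{m-j}$. The first $N$ equations of~\eqref{eq:kappa} are equivalent to the first $N$ equations of~\eqref{eq:Z}.

The \emph{$N$-cumulant system} consists of Eqs.~\eqref{eq:kappa} for $m\le N$, with $\kappa_{N+1}=0$ and with $\lambda$ and $h$ evaluated at its own first component. We denote its solutions by $\tk$, or by $\tk^{(N)}$ when the order matters, and pad them with zeros for $m>N$.

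\subsection{The progression ratio}

Let $k_j$ be the zeros of $F$, counted with multiplicity, and let $R=\min_j|k_j|$, with $R=\infty$ if there are none. Hadamard's factorization $F=e^{\kappa_1k}\prod_j(1-k/k_j)e^{k/k_j}$ gives
\begin{equation}
\kappa_m=-\sum_jk_j^{-m}\quad(m\ge2),\qquad
\eps\equiv\limsup_{m\to\infty}|\kappa_m|^{1/m}=\frac1R .
\label{eq:eps}
\end{equation}
The link between high cumulants and zeros is well known in other settings~\cite{Bender,Flindt}. Here it shows that $\eps=0$ only on the OA manifold $F=e^{\kappa_1k}$, which recovers the main statement of~\cite{GD}. It also shows that \emph{every} state has geometrically bounded cumulants, so this property alone cannot distinguish good cases from bad ones. We say that $F$ has a \emph{dominant zero} if its zero of smallest modulus is unique and simple.

The quantity that does distinguish them is
\begin{equation}
\theta(t)=\frac{\eps(t)\,|h(t)|}{D}.
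\label{eq:theta}
\end{equation}
For $D>0$ it is continuous in $t$, by Hurwitz's theorem. The inequality $\theta<1$ says that $F$ has no zeros in the disc $|k|\le|h|/D$, whose boundary passes through the singular point $k=-\bar h/D$ of Eq.~\eqref{eq:F}. For $D=0$ and $\eps h\neq0$ we put $\theta=\infty$.

\subsection{Exact convergence rate}

Start the $N$-cumulant system from $\tk_m(0)=\kappa_m(0)$, $m\le N$, and let
\[
E_N=\max_{0\le t\le T}\big|\tk^{(N)}_1(t)-Z_1(t)\big|,
\]
with $E_N=\infty$ if the truncated solution blows up.

\begin{theorem}\label{th:rate}
Let $D>0$, and consider a true solution on $[0,T]$ with $\theta(0)<1$; any OA initial state qualifies. Put $\theta_*=\max_{[0,T]}\theta(t)$.

(a) If $\theta_*<1$, the truncated solution exists on $[0,T]$ for all large $N$, and
\begin{equation}
\limsup_{N\to\infty}E_N^{1/N}=\theta_* .
\label{eq:rate}
\end{equation}

(b) If $\theta_*\ge1$, then $\limsup_{N\to\infty}E_N^{1/N}\ge1$.

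Thus the truncations converge exponentially if and only if $\eps|h|<D$ throughout $[0,T]$.
\end{theorem}

The mechanism can be read from Eq.~\eqref{eq:kappa}. At large $m$ the leading terms are $-m^2(D\kappa_m+\bar h\kappa_{m+1})$. The truncation makes an error of size $\eps^N$ at the top of the chain, and each step down multiplies this error by $|h|/D$. Appendix~\ref{app:upper} turns this picture into an upper bound.

A lower bound has to exclude all cancellations, including those caused by the nonlinearity and by the mean-field feedback. For this we solve the chain in the opposite direction, recovering all higher moments from the time dependence of the first one.

\begin{lemma}\label{lem:rec}
Let $D\ge0$ and $h(t_0)\ne0$. Suppose that $Z_1$ extends holomorphically to a complex disc $U$ centered at $t_0$, and let $0<\rho<|h(t_0)|/D$. There are constants $c,C>0$, independent of $N$, with the following property. Suppose that a solution of the $N$-cumulant system near $t_0$ has $\tk_1$ holomorphic in $U$ and
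\[
\eta\equiv\sup_U|\tk_1-Z_1|\le c .
\]
Then there is a function $\widetilde F$, holomorphic in a neighborhood of $|k|\le\rho$, with $\widetilde F(0)=1$, whose $(N+1)$th cumulant is zero, and such that
\[
\max_{|k|\le\rho}|\widetilde F(k)-F(k,t_0)|\le C\eta .
\]
\end{lemma}

So an accurate first cumulant forces an accurate generating function on the whole disc $|k|<|h|/D$. The vanishing of one high cumulant of $\widetilde F$ then limits the accuracy. We also prove that, for $\theta_*<1$, the truncated solutions are bounded in complex time uniformly in $N$. This converts the limitation into the real-time statement~\eqref{eq:rate} (Appendix~\ref{app:lower}).

\subsection{Divergence beyond the threshold}

If $\theta>1$, the disc of Lemma~\ref{lem:rec} contains a zero of $F$. The function $\widetilde F$ inherits this zero, and a dominant zero does not allow a high cumulant to vanish.

\begin{theorem}\label{th:div}
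Let $D\ge0$. Suppose that $\theta(t_0)>1$, that $F(\cdot,t_0)$ has a dominant zero, and that $Z_1$ extends holomorphically to a disc $U$ centered at $t_0$. There are $c>0$ and $N_0$ such that for $N\ge N_0$ no solution of the $N$-cumulant system, whatever its initial data, has $\tk_1$ holomorphic in $U$ with $\sup_U|\tk_1-Z_1|<c$.

In particular, if the system is autonomous and the true solution is steady, then for $N\ge N_0$ every steady state of the $N$-cumulant system has $|\tk_1-Z_1|\ge c$.
\end{theorem}

Without noise, $\theta=\infty$ for every state off the OA manifold with $h\neq0$. This agrees with the instabilities that were found in~\cite{TGP} away from that manifold. For constant coefficients, Theorem~\ref{th:div} also has a real-time consequence for unsteady solutions: convergence cannot be uniform with respect to the data.

\begin{corollary}\label{cor:lax}
Let $D>0$, let $\lambda$ and $h$ be constant, and consider a true solution for $t\ge0$. Suppose that $\theta<1$ on $[0,t_1]$ with $t_1>0$, and that at some $t_0>t_1$ we have $\theta(t_0)>1$ with a dominant zero. Fix $\rho$ with $|h|/D<\rho<R(t_1)$. Let $\Phi_N(a)$ be the value $\tk_1^{(N)}(t_0)$ obtained from the data $(a_1,\dots,a_N)$ at time $t_1$.

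Then on no ball $\sum_m\rho^m|a_m-\kappa_m(t_1)|<r$ can the $\Phi_N$ be defined for all large $N$ and converge uniformly to a map $\Phi$ that is exact along the true solution, in the sense that $\Phi(\kappa(t_1+\tau))=Z_1(t_0+\tau)$ for small real $\tau$.
\end{corollary}

\section{Steady states and active rotators}
\label{sec:steady}

\subsection{The threshold in terms of Bessel zeros}

Let $D>0$, $\gamma\ge0$, $\omega$, and $h\ne0$ be constants, and put $\nu=(\gamma-i\omega)/D$. The true steady state is the classical Bessel solution for the tilted cosine potential~\cite{Risken}, with a complex tilt. Its generating function is
\begin{equation}
F(k)=\mathrm{const}\cdot z^{-\nu}J_\nu(z),\qquad z^2=-\frac{4h}{D}\Big(k+\frac{\bar h}{D}\Big).
\label{eq:Bessel}
\end{equation}
Let $j$ run over the zeros of the even entire function $z^{-\nu}J_\nu(z)$. Then
\begin{equation}
\theta=\max_j\Big|1+\frac{D^2j^2}{4|h|^2}\Big|^{-1}.
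\label{eq:thetaB}
\end{equation}
Define $M=\sup_j\mathrm{Re}(-j^{-2})\ge0$ and $h_c=D/\sqrt{8M}$, with $h_c=\infty$ if $M=0$.

\begin{theorem}\label{th:steady}
(a) If $|h|<h_c$, then $\theta<1$. For all large $N$ the $N$-cumulant system has a steady state, and these states can be chosen so that $\limsup_N|\tk_1^{(N)}-Z_1|^{1/N}=\theta$.

(b) If $|h|>h_c$, then $\theta>1$. For each $(\omega,\gamma,D)$ and all but countably many such $|h|$, there is $c>0$ such that, for all large $N$, every steady state of the $N$-cumulant system has $|\tk_1^{(N)}-Z_1|\ge c$.
\end{theorem}

Formula~\eqref{eq:thetaB} holds equally for a self-consistent steady state, with $\lambda$ and $h$ replaced by their steady values. It can therefore be used in Theorems~\ref{th:rate} and~\ref{th:div} for coupled populations.

\subsection{The lemniscate}

The threshold can be located without computing any zeros.

\begin{theorem}\label{th:lem}
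Consider the steady state~\eqref{eq:Bessel}, and put $\Gamma=\gamma+D$.

(a) If $(\omega^2+\Gamma^2)^2\ge8|h|^2(\omega^2-\Gamma^2)$, then $\theta<1$. In particular, $h_c=\infty$ when $|\omega|\le\gamma+D$.

(b) If
\begin{equation}
(\omega^2+\gamma^2)^2<8|h|^2(\omega^2-\gamma^2),
\label{eq:lemn}
\end{equation}
then, at fixed $\omega$, $\gamma$, and $h$,
\[
\liminf_{D\to0}\theta\ge\frac{4|h|^2}{\big|4|h|^2+\lambda^2\big|}>1 .
\]

(c) If $\gamma\omega\ne0$, then $\eps\le2|h|D/(\gamma|\omega|)$.
\end{theorem}

Inequality~\eqref{eq:lemn} describes the interior of a lemniscate of Bernoulli in the $(\omega,\gamma)$ plane, with foci at $\omega=\pm2|h|$, $\gamma=0$. By (a) and (b), this curve is the weak-noise boundary between $\theta<1$ and $\theta>1$.

At a point inside it with $\gamma>0$, part (c) shows that the progression ratio tends to zero with the noise. Nevertheless, by Theorem~\ref{th:steady}(b), the truncated steady states generically stay away from the true one as $N\to\infty$. A rapidly decaying progression is therefore not sufficient for convergence.

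For identical active rotators, $\dot\varphi=\omega-A\sin\varphi+\sqrt D\,\xi$, we have $\gamma=0$ and $|h|=A/2$. The steady states converge at every noise intensity if $|\omega|\ge\sqrt2A$. For $0<|\omega|<\sqrt2A$ and weak noise, $\theta>1$. This range contains the whole excitable regime $0<|\omega|<A$. We do not estimate the error floor $c$, which may be very small at weak noise. Thus the theorem does not say that a particular finite computation, such as those in~\cite{GTKP}, is inaccurate.

\section{The Kuramoto ensemble}
\label{sec:Kur}

For an unsteady solution, the condition $\theta<1$ refers to the unknown function $F$. In the following case it can be verified in advance, because all zeros lie on a ray that ends at the singular point.

\begin{theorem}\label{th:LY}
Let $D>0$, $\gamma\ge0$, and $\omega=0$. Let $h(t)>0$ be a $C^1$ function with $\dot h\le(\gamma+D)h$, and let $Z_m(0)=z_0^m$ with $0\le z_0\le1$. Then for every $t\ge0$ all $Z_m(t)$ are nonnegative, and all zeros of $F(\cdot,t)$ are real and less than $-h(t)/D$. In particular, $\theta(t)<1$.
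\end{theorem}

The proof, given in Appendix~\ref{app:LY}, splits Eq.~\eqref{eq:F} into three flows that preserve real zeros. This method is familiar from Lee--Yang theory~\cite{LiebSokal} and from the theory of Laguerre entire functions~\cite{KW}. The splitting becomes available after the origin is moved to the singular point $-h(t)/D$.

The Kuramoto ensemble has $h=KZ_1/2$ and critical coupling $K_c=2(\gamma+D)$.

\begin{corollary}\label{cor:Kur}
Let $D>0$, $\gamma\ge0$, and $0<K<2K_c$. For every initial state on the OA manifold and every $T$, the circular cumulant truncations of the Kuramoto ensemble converge exponentially on $[0,T]$, with the rate~\eqref{eq:rate}.
\end{corollary}

\emph{Proof.} Equations~\eqref{eq:Z} and their truncations are equivariant under rotations, so we may take $\omega=0$ and $z_0\ge0$. The case $z_0=0$ is trivial. True solutions are determined by their initial data (Appendix~\ref{app:LY}), so all $Z_m$ stay real. The first equation of the chain reads
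\[
\dot Z_1=Z_1\big[-(\gamma+D)+\tfrac K2(1-Z_2)\big].
\]
Hence $h$ stays positive, and $\dot h\le(\gamma+D)h$ is equivalent to $K(1-Z_2)\le2K_c$. This inequality is strict at $t=0$. As long as it holds, Theorem~\ref{th:LY} gives $Z_2\ge0$, and so $K(1-Z_2)\le K<2K_c$. By continuity it holds for all time. Thus $\theta<1$ for all time, and Theorem~\ref{th:rate}(a) applies. $\square$

For partially synchronized steady states no restriction on $K$ is needed. In the rotating frame they have $\omega=0$, so $\theta<1$ by Theorem~\ref{th:lem}(a).

\section{Conclusion}

Although no truncation beyond the OA ansatz represents a probability distribution, the sequence of truncations can converge to the true dynamics. For the chain~\eqref{eq:Z} with $D>0$ and $\theta(0)<1$, it converges exponentially on a finite time interval exactly when $\eps|h|<D$ on that interval. The largest value of $\eps|h|/D$ is then the convergence rate. The ratio $\eps$ is the quantity displayed by the semilogarithmic plots of cumulants in~\cite{GD}, so the criterion can be tested on data.

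Weak noise does not by itself help. It makes the cumulants decay faster, but it also weakens the damping of the closure error. For constant forcing the balance of the two effects gives the lemniscate~\eqref{eq:lemn}.

Some questions are not settled here. For unsteady solutions that cross $\theta=1$, we have excluded exponential convergence. Under the dominant-zero hypothesis we have also excluded convergence in complex time and, for constant coefficients, convergence uniform in the data. We have not excluded subexponential convergence of a single trajectory on the real time axis. The steady borderline case $|h|=h_c$ and Kuramoto transients with $K\ge2K_c$ are also left open. Multiplicative noise, such as a noisy input current in quadratic integrate-and-fire neurons, leads to a different chain and is not covered.

\appendix

\section{Upper bounds}
\label{app:upper}

Below, $C$ and $c$ denote positive constants independent of $N$. For a sequence $x=(x_m)_{m\ge1}$ and a radius $\rho>0$, put
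\[
\|x\|_s=\sum_{m\ge1}m^s\rho^m|x_m|,\qquad s=0,1,2,
\]
and let $X_s$ be the corresponding Banach space. The shift $(Sx)_m=x_{m+1}$ has norm at most $1/\rho$ in each $X_s$, and
\begin{equation}
\|x\|_0\le\|x\|_1,\qquad\|x\|_1^2\le\|x\|_0\|x\|_2,\qquad
\|x*y\|_1\le\|x\|_1\|y\|_0+\|x\|_0\|y\|_1 .
\label{eq:norms}
\end{equation}
We write $P_N$ for the projection onto the first $N$ components. In this Appendix, $D>0$ and $\theta_*<1$.

\subsection{Real time}

Fix $\theta'\in(\theta_*,1)$. By continuity and compactness there is a $C^1$ function $\rho(t)$ with
\[
|h(t)|/D<\rho(t)<\theta'R(t),\qquad0\le t\le T .
\]
Take any such function as the radius in the norms. The compact set $\{(k,t):|k|\le\rho(t)/\theta'\}$ contains no zeros of $F$. Cauchy's estimate for $kF'/F$ therefore gives
\begin{equation}
\rho^m|\kappa_m|\le C\theta'^m .
\label{eq:decay}
\end{equation}
In particular, $\|\kappa\|_2\le C$.

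Let $x=\tk-P_N\kappa$, and let $\tilde\lambda$ and $\tilde h$ be the coefficients of the truncated system. Write $\tilde g$ for the conjugate of $\tilde h$, and put $y=2\kappa+x$. For $m\le N$, the quadratic terms in $V_m$ involve only indices up to $m$. Hence
\[
\dot x_m=(m\tilde\lambda-Dm^2)x_m-\tilde gm^2x_{m+1}
-m\big[\tilde g(y*x)_{m+1}+D(y*x)_m\big]+r_m+\tilde gN^2\kappa_{N+1}\delta_{mN},
\]
where $r=V(\kappa;\tilde\lambda,\tilde h)-V(\kappa;\lambda,h)$.

Choose a small $c_0>0$ such that, while $\|x\|_0\le c_0$,
\[
|\tilde\lambda-\lambda|+|\tilde h-h|\le C\|x\|_0,\qquad D-|\tilde h|/\rho\ge c .
\]
Then $\|r\|_0\le C\|x\|_0$. Multiply the resulting inequality for the right derivative of $|x_m|$ by $\rho^m$, and sum over $m\le N$. The two terms containing $m^2$ contribute at most $-(D-|\tilde h|/\rho)\|x\|_2$. By~\eqref{eq:norms}, the convolutions, the term with $\tilde\lambda$, and the term produced by $\dot\rho$ contribute at most $C\|x\|_1$. The last term is bounded using~\eqref{eq:decay}. Thus
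\[
\frac{d^+}{dt}\|x\|_0\le-c\|x\|_2+C\|x\|_1+CN^2\theta'^N\le C\|x\|_0+CN^2\theta'^N ,
\]
where the second inequality uses $\|x\|_1^2\le\|x\|_0\|x\|_2$.

Since $x(0)=0$, Gronwall's inequality shows that for large $N$ the norm never reaches $c_0$. The truncated solution therefore exists on $[0,T]$, and
\begin{equation}
\max_{[0,T]}\|\tk-P_N\kappa\|_0\le CN^2\theta'^N .
\label{eq:upper}
\end{equation}
Letting $\theta'\downarrow\theta_*$ proves $\limsup E_N^{1/N}\le\theta_*$.

\subsection{Complex time}
\label{app:complex}

Fix $t_0\in(0,T)$ and a constant radius $\rho$ with $|h(t_0)|/D<\rho<\rho(t_0)$. We show that, for large $N$, the solutions $\tk^{(N)}$ are holomorphic and uniformly bounded in $X_0$ on a disc $U$ centered at $t_0$ that does not depend on $N$.

Treat $\tk$ and its conjugate $\tk^\sharp$ as independent variables. The functions $\lambda$, $\bar\lambda$, $h$, $\bar h$ extend holomorphically in $(t,\tk_1,\tk_1^\sharp)$ to a neighborhood $\mathcal N$ of $(t_0,Z_1(t_0),\bar Z_1(t_0))$. This gives a holomorphic system in $\mathbb C^{2N}$, both halves of which have the form~\eqref{eq:kappa}. Shrink $\mathcal N$ and choose $\alpha_0,c>0$ so that the four extensions are bounded there, and those of $h$ and $\bar h$ have modulus at most $(D\cos\alpha_0-c)\rho$.

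Follow the solution along a ray $t=t'+se^{i\alpha}$, where $t'$ is real and $|\alpha|\le\alpha_0$. Put $Y_l=\|\tk\|_l+\|\tk^\sharp\|_l$. As long as $(t,\tk_1,\tk_1^\sharp)\in\mathcal N$, the same summation as before gives
\[
\frac{d^+Y_0}{ds}\le-cY_2+C(1+Y_0)Y_1+C\le C(1+Y_0)^3,\qquad
\Big|\frac{d\tk_1}{ds}\Big|+\Big|\frac{d\tk^\sharp_1}{ds}\Big|\le C(1+Y_0)^2 .
\]
For $t'$ near $t_0$ and $N$ large, Eqs.~\eqref{eq:decay} and~\eqref{eq:upper} bound $Y_0$ at $s=0$ and place the starting point in a fixed compact subset of $\mathcal N$. Hence the solution stays in $\mathcal N$, with $Y_0\le C$, for $0\le s\le s_0$, where $s_0>0$ is independent of $N$, $t'$, and $\alpha$. If $t'$ is slightly less than $t_0$, the resulting sector contains a disc $U$ about $t_0$, as claimed.

Take $U$ small enough that $\rho<\rho(t)$ on its real diameter. On this diameter $\tk^{(N)}\to\kappa$ in $X_0$. By Vitali's theorem, $\kappa$ extends holomorphically to $U$, and the convergence is locally uniform there.

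\section{Lower bounds and divergence}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:rec}}

Put $f_m=Z_m/m!$ and $g(t)=\overline{h(\bar t)}$. Where $g\ne0$, chain~\eqref{eq:Z} is equivalent to
\begin{equation}
f_{m+1}=\frac{(m\lambda-Dm^2)f_m+hf_{m-1}-\dot f_m}{m(m+1)\,g},\qquad f_0=1 .
\label{eq:side}
\end{equation}
This is the classical sideways power series construction for a parabolic equation.

Suppose first that $\lambda,h,g,f_1$ are arbitrary holomorphic functions on $|t-t_0|<\delta$, bounded by $B$, with $|g|\ge g_0>0$. Define $f_m$ for $m\ge2$ by~\eqref{eq:side}. Put $\delta_1=\delta$ and $\delta_{m+1}=\delta_m-\delta/(6m^{3/2})$, so that $\delta_m>\delta/2$ for all $m$. Let $A_m$ be the supremum of $|f_m|$ on $|t-t_0|<\delta_m$, with $A_0=1$. Cauchy's estimate for $\dot f_m$ gives
\[
A_{m+1}\le\Big(\frac D{g_0}+\frac C{\sqrt m}\Big)A_m+\frac C{m^2}A_{m-1}.
\]
If $r>D/g_0$, then $(D/g_0+Cm^{-1/2})r+Cm^{-2}\le r^2$ for all large $m$. By induction,
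\begin{equation}
|f_m(t_0)|\le Cr^m,
\label{eq:fm}
\end{equation}
with $C$ depending only on $B$, $D$, $g_0$, $\delta$, and $r$.

Choose $g_0<|h(t_0)|$ and $r$ so that $D/g_0<r<1/\rho$. Take $\delta$ so small that the disc $|t-t_0|\le\delta$ lies in $U$ and the true quadruple $\mathbf u=(\lambda,h,g,f_1)$ is holomorphic and bounded on it, with $\min|g|>g_0$. For small $\eta$, the quadruple $\tilde{\mathbf u}$ of the truncated solution is holomorphic on the same disc and differs from $\mathbf u$ by at most $C\eta$. We may assume $\eta>0$, since otherwise the two quadruples coincide.

For a small $c$ and all complex $s$ with $|s|\le c/\eta$, the quadruples $\mathbf u+s(\tilde{\mathbf u}-\mathbf u)$ satisfy the assumptions of~\eqref{eq:fm} with the same constants. The corresponding $f_m(t_0)$ are holomorphic in $s$. Schwarz's lemma, applied between $s=0$ and $s=1$, gives
\[
|\tilde f_m(t_0)-f_m(t_0)|\le C\eta r^m .
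\]
Set $\widetilde F(k)=\sum_m\tilde f_m(t_0)k^m$. Since $r\rho<1$, the required estimate follows.

Finally, the moments that correspond to the cumulants $(\tk_1,\dots,\tk_N,0)$ satisfy the first $N$ equations of~\eqref{eq:Z} on the real axis. They therefore coincide with $m!\tilde f_m$ for $m\le N+1$. Hence the $(N+1)$th cumulant of $\widetilde F$ is zero. $\square$

\subsection{Proof of Theorem~\ref{th:rate}}

\begin{lemma}\label{lem:low}
Let $D>0$, and let $Z_1$ be holomorphic in a disc $U$ centered at $t_0$. For any sequence of $N$-cumulant solutions with $\tk_1^{(N)}$ holomorphic in $U$, the errors $\eta_N=\sup_U|\tk_1^{(N)}-Z_1|$ satisfy
\[
\limsup_{N\to\infty}\eta_N^{1/N}\ge\min\{1,\theta(t_0)\}.
\]
\end{lemma}

\emph{Proof.} We may assume that $\theta(t_0)>0$ and $\eta_N\to0$. Take $\rho<\min\{R(t_0),|h(t_0)|/D\}$. The function $F(\cdot,t_0)$ has no zeros in $|k|\le\rho$. By Lemma~\ref{lem:rec}, $|\ln\widetilde F-\ln F|\le C\eta_N$ there for large $N$. The coefficient of $k^{N+1}$ in this difference is $-\kappa_{N+1}(t_0)/(N+1)$, so
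\[
|\kappa_{N+1}(t_0)|\,\rho^{N+1}\le C(N+1)\eta_N .
\]
By~\eqref{eq:eps}, $\limsup\eta_N^{1/N}\ge\rho/R(t_0)$. Let $\rho$ increase to its upper limit. $\square$

Now let $\theta_*<1$ and $t_0\in(0,T)$. By Appendix~\ref{app:complex}, the functions $u_N=\tk_1^{(N)}-Z_1$ are holomorphic and uniformly bounded on a disc about $t_0$. On its real diameter they are bounded by $E_N$. Apply the two-constants theorem~\cite{Ransford} in each half-disc. The harmonic measure of the diameter tends to $1$ at the center. Hence, for every $w<1$, there is a smaller concentric disc on which $|u_N|\le CE_N^{\,w}$ for all large $N$. Lemma~\ref{lem:low} on that disc gives
\[
\big(\limsup E_N^{1/N}\big)^w\ge\theta(t_0).
\]
Let $w\uparrow1$ and take the supremum over $t_0$. Together with~\eqref{eq:upper}, this proves (a).

If $\theta_*\ge1$, let $T_*>0$ be the first time at which $\theta=1$. For $T'<T_*$, part (a) on $[0,T']$ gives $\limsup E_N^{1/N}\ge\max_{[0,T']}\theta$. The right side tends to $1$ as $T'\uparrow T_*$, which proves (b). $\square$

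\subsection{Proof of Theorem~\ref{th:div}}

Choose radii $R(t_0)<\rho_1<\rho_2<\rho<|h(t_0)|/D$ such that the dominant zero is the only zero of $F(\cdot,t_0)$ in $|k|\le\rho$. Suppose that a truncated solution has $\eta<c$, with $c$ small. By Lemma~\ref{lem:rec} and Rouch\'e's theorem, $\widetilde F$ has exactly one zero $\tilde k$ in $|k|\le\rho_2$, and $0<|\tilde k|<\rho_1$. Moreover, $|\widetilde F'/\widetilde F|\le C$ on $|k|=\rho_2$. The $(N+1)$th cumulant of $\widetilde F$ vanishes, so the residue theorem gives
\[
\tilde k^{-N-1}=\frac1{2\pi i}\oint_{|k|=\rho_2}\frac{\widetilde F'(k)}{\widetilde F(k)}\,\frac{dk}{k^{N+1}} .
\]
Hence $\rho_1^{-N-1}\le C\rho_2^{-N}$, which is impossible for large $N$. The statement about steady states follows because constants are holomorphic. $\square$

\subsection{Proof of Corollary~\ref{cor:lax}}

By continuity, $\theta<1$ on an interval $[0,T]$ with $T>t_1$. In Appendix~\ref{app:upper}, choose $\theta'$ close to $1$ and a radius function with $\rho(t_1)>\rho$. By Appendix~\ref{app:complex}, the functions $\tk^{(N)}(t_1+\tau)$ are holomorphic on a small closed disc of $\tau$ and converge there uniformly in $X_0$ to $\kappa(t_1+\tau)$.

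Suppose that a ball as in the statement exists. Shrink the disc so that these curves lie in the ball for large $N$. The $N$-cumulant system is autonomous and holomorphic. Applying its flow over the time $t_0-t_1$ to $\tk^{(N)}(t_1+\tau)$ therefore gives a holomorphic solution on a disc about $t_0$, with first component $\Phi_N(\tk^{(N)}(t_1+\tau))$.

The map $\Phi$ is continuous, being a uniform limit of continuous maps. So these first components converge uniformly to $\Phi(\kappa(t_1+\tau))$, which is a holomorphic extension of $Z_1(t_0+\tau)$. This contradicts Theorem~\ref{th:div}. $\square$

\section{Steady states}
\label{app:steady}

\subsection{Location of the zeros}

A true steady state exists: take the moments of an invariant measure of a single oscillator with Gaussian and Cauchy noise. In the variable $q=k+\bar h/D$, the equation $\mathcal LF=0$ becomes
\[
qF''+(1+\nu)F'=(h/D)F .
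\]
For $F=\sum b_nq^n$ it gives $(n+1)(n+1+\nu)b_{n+1}=(h/D)b_n$. Since $\mathrm{Re}\,\nu\ge0$, the solution holomorphic at $q=0$ is unique up to a factor, and it equals~\eqref{eq:Bessel}. Its zeros are
\begin{equation}
k=-\frac{\bar h}D\Big(1+\frac{D^2j^2}{4|h|^2}\Big),
\label{eq:zeros}
\end{equation}
which proves~\eqref{eq:thetaB}. They are simple, because they are regular points of a second-order equation.

For $w\ne0$, the sign of $|1+w|-1$ is the sign of $1+2\,\mathrm{Re}(1/w)$. Also $|j|\to\infty$, so the supremum $M$ is attained if it is positive. It follows that $\theta<1$ for $|h|<h_c$ and $\theta>1$ for $|h|>h_c$.

Next we show that every zero satisfies
\begin{equation}
j^2=s(\nu+p)^2\qquad\text{for some real }s>1,\ p\ge1 .
\label{eq:cone}
\end{equation}
The argument is a standard use of the Bessel recurrence (cf.~\cite{ISK}). Let $c_n$ be proportional to $J_{\nu+n}(j)$, with $\sum_{n\ge1}|c_n|^2=1$. These numbers decay faster than any exponential and obey
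\[
c_0=0,\qquad c_{n-1}+c_{n+1}=\frac{2(\nu+n)}j\,c_n .
\]
Multiplying by $\bar c_n$ and summing over $n\ge1$, we find
\[
\frac{\nu+p}j=\mathrm{Re}\sum_{n\ge1}c_{n+1}\bar c_n,\qquad p=\sum_{n\ge1}n|c_n|^2\ge1 .
\]
The right side of the first equality lies in $(-1,1)$ by the Cauchy--Schwarz inequality. It is nonzero because $\mathrm{Re}(\nu+p)>0$. This proves~\eqref{eq:cone}.

\subsection{Proof of Theorem~\ref{th:steady}}

(a) Fix $\theta'\in(\theta,1)$ and $\rho$ with $|h|/D<\rho<\theta'R$, so that~\eqref{eq:decay} holds. Write
\[
V(\kappa)=-\mathcal A\kappa+Q(\kappa),\qquad(\mathcal Ax)_m=m^2(Dx_m+\bar hx_{m+1}).
\]
By~\eqref{eq:norms}, $Q:X_1\to X_0$ is a continuous quadratic map. The operator $D+\bar hS$ is inverted by a Neumann series. Hence $\mathcal A^{-1}:X_0\to X_2$ is bounded, it preserves the range of $P_N$, and
\[
\|\mathcal A^{-1}(1-P_N)\|_{X_0\to X_1}\le C/N .
\]
The steady states of the $N$-cumulant system are the fixed points in $X_1$ of $\mathcal T_N=\mathcal A^{-1}P_NQ$. These maps and their derivatives converge, uniformly on bounded sets, to those of $\mathcal T=\mathcal A^{-1}Q$. The true state $\kappa$ is a fixed point of $\mathcal T$. The derivative $\mathcal T'(\kappa)$ is compact, being a norm limit of finite-rank operators.

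We check that $1-\mathcal T'(\kappa)$ is injective. An element $x$ of its kernel lies in $X_2$ and solves the linearized steady chain. Put $E(k)=F(k)\sum_mx_mk^m/m$. Linearizing $k\partial_k(\mathcal LF/F)=0$ and using $\mathcal LF=0$ shows that $\mathcal LE/F$ is constant. The constant is zero, because $\mathcal LE$ vanishes at $k=0$. The function $E$ is holomorphic in the disc $|k|<\rho$, which contains the point $q=0$, so it is a multiple of $F$. Since $E(0)=0$, we get $x=0$.

By the Fredholm alternative, $1-\mathcal T'(\kappa)$ is invertible. Furthermore,
\[
\|\mathcal T_N(\kappa)-\kappa\|_1\le C\|(1-P_N)\mathcal A\kappa\|_0\le CN^2\theta'^N .
\]
For large $N$, the map $v\mapsto v-(1-\mathcal T'(\kappa))^{-1}(v-\mathcal T_N(v))$ is thus a contraction of a fixed small ball about $\kappa$. Its fixed point lies within $CN^2\theta'^N$ of $\kappa$. Among the steady states of the $N$-cumulant system, of which there are finitely many, choose one that minimizes $|\tk_1-Z_1|$. (A steady state is determined by $\tk_1$, and $\tk_1$ is a root of the polynomial equation $\kappa_{N+1}=0$. This polynomial is not identically zero, since the same contraction shows that the fixed point just found is isolated.) Letting $\theta'\downarrow\theta$ gives the upper bound on the rate, and Lemma~\ref{lem:low} gives the lower bound.

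(b) By Theorem~\ref{th:div}, it suffices to show that the nearest zero is unique for all but countably many $|h|$. Two different values $w_1,w_2$ of $j^2$ give zeros~\eqref{eq:zeros} of equal modulus when
\[
8|h|^2D^{-2}\,\mathrm{Re}(w_1-w_2)=|w_2|^2-|w_1|^2 .
\]
This holds for at most one value of $|h|$, unless $w_2=\bar w_1$. The latter case is impossible, because by~\eqref{eq:cone} the imaginary parts of $w_1$ and $w_2$ both have the sign of $\mathrm{Im}\,\nu$. There are countably many pairs. $\square$

\subsection{Proof of Theorem~\ref{th:lem}}

By~\eqref{eq:cone}, $D^2j^2=s(x-i\omega)^2$ with $s>1$ and $x\ge\Gamma$. Therefore
\[
\frac{\mathrm{Re}(-j^{-2})}{D^2}=\frac1s\,\frac{\omega^2-x^2}{(\omega^2+x^2)^2}.
\]
The last fraction decreases in $x$ while it is positive. Under the hypothesis of (a), every zero thus has $8|h|^2\mathrm{Re}(-j^{-2})<D^2$, and $\theta<1$.

For (c), the imaginary part of $1+D^2j^2/(4|h|^2)$ has modulus at least $\gamma|\omega|/(2|h|^2)$. Now use~\eqref{eq:zeros}.

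For (b), suppose that $DR\ge\rho>0$ along a sequence $D\to0$. The functions $\Sigma_D(p)=D\ln F(p/D)$ are holomorphic in $|p|<\rho$ and satisfy $\Sigma_D(0)=0$ and $\mathrm{Re}\,\Sigma_D\le\rho$. By the Borel--Carath\'eodory inequality they form a normal family. Their derivatives $u_D$ obey
\[
(\bar h+p)(Du_D'+u_D^2)=(\lambda-D)u_D+h .
\]
A limit $u$ of a subsequence is therefore holomorphic in $|p|<\rho$ and satisfies
\[
\big(2(\bar h+p)u-\lambda\big)^2=\lambda^2+4|h|^2+4hp .
\]
The right side has a simple zero, which the square of a holomorphic function cannot have. So this zero lies outside the disc, that is, $\rho\le|\lambda^2+4|h|^2|/(4|h|)$. Since $\theta=|h|/(DR)$, the bound on $\liminf\theta$ follows. Finally,
\[
\big|4|h|^2+\lambda^2\big|^2=16|h|^4-8|h|^2(\omega^2-\gamma^2)+(\omega^2+\gamma^2)^2,
\]
so the bound exceeds $1$ exactly under condition~\eqref{eq:lemn}. $\square$

\section{Reality of the zeros}
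\label{app:LY}

We first record the uniqueness used in Corollary~\ref{cor:Kur}. On $[0,T]$, fix $\rho$ larger than the supremum of $|h|/D$ over $|Z_1|\le1$. Let $y_m$ be the difference of the values of $Z_m/m!$ in two true solutions. The summation of Appendix~\ref{app:upper}, applied to~\eqref{eq:Z}, gives $d^+\|y\|_0/dt\le C\|y\|_0$. All sums converge because $|y_m|\le2/m!$. Hence equal initial data give equal solutions.

We now prove Theorem~\ref{th:LY} on an arbitrary interval $[0,T]$. Put
\[
a(t)=h(t)/D,\qquad\beta=(\gamma+D)a-\dot a\ge0,\qquad G(q,t)=F(q-a(t),t).
\]
With $\partial=\partial_q$, Eq.~\eqref{eq:F} becomes
\begin{equation}
\partial_tG=\big(Daq\,\partial^2+\beta\partial\big)G-\big(D(q\partial)^2+\gamma q\partial+Da^2\big)G+DaqG .
\label{eq:G}
\end{equation}
Replace the last term by $Daq(1-q\partial/n)G$. The modified equation acts on polynomials of degree at most $n$. Let $G_n$ be its solution with the initial value $e^{-z_0a(0)}(1+z_0q/n)^n$.

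Let $\mathcal P_n$ consist of zero and of the polynomials of degree at most $n$ that have nonnegative coefficients and only real zeros. This set is closed. For $s,b\ge0$, each of the following maps preserves it:
\[
\text{(i) }\ p\mapsto p+s(qp''+bp'),\qquad
\text{(ii) }\ p\mapsto p+sq\Big(p-\frac{qp'}n\Big),\qquad
\text{(iii) }\ q^m\mapsto e^{-s(Dm^2+\gamma m+Da^2)}q^m .
\]
All three preserve the nonnegativity of coefficients. For (iii), the reality of zeros is Laguerre's theorem that, for $0<u\le1$, multiplying the $m$th coefficient of a real polynomial by $u^{m^2}$ preserves the property of having only real zeros~\cite{PolyaSchur}. The remaining factors in (iii) are a dilation and a constant.

For (i) and (ii), let $p\neq0$ have degree $d$ and zeros $-r_i\le0$, and let $\phi=\arg q\in(0,\pi)$. It suffices to show that the image of $p$ does not vanish at $q$.

In case (i) we may assume $d\ge1$. The number $p'/p=\sum_i(q+r_i)^{-1}$ has argument in $[-\phi,0]$. The zeros $-r_i'$ of $p'$ are also real and nonpositive, so $b+qp''/p'=b+\sum_iq/(q+r_i')$ is zero or has argument in $[0,\phi]$. The product of these two numbers is $(qp''+bp')/p$, and it cannot be real and negative.

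In case (ii), the image divided by $p$ equals
\[
1+\frac sn\Big[(n-d)q+\sum_i\frac{qr_i}{q+r_i}\Big].
\]
Every term in the bracket is zero or has argument in $[0,\phi]$, so this expression is nonzero.

The composition of (i)--(iii), with parameters determined by a time step, is a consistent one-step scheme for the finite-dimensional linear equation for $G_n$. Letting the step tend to zero gives $G_n(\cdot,t)\in\mathcal P_n$.

The Taylor coefficients $y_m$ of $G-G_n$ obey
\[
\dot y_m=(m+1)(Dam+\beta)y_{m+1}-(Dm^2+\gamma m+Da^2)y_m
+Da\Big(1-\frac{m-1}n\Big)y_{m-1}+\frac{Da(m-1)}n\,G^{[m-1]},
\]
where $G^{[m]}$ are the coefficients of $G$, and terms with index $-1$ are zero. Take any $\rho>\max_{[0,T]}a$, and put $Y=\sum_{m\ge0}\rho^m|y_m|$. All sums below converge because $|G|\le e^{|q|+a}$. In the estimate for $d^+Y/dt$, the total coefficient of $\rho^m|y_m|$ is at most $-D(1-a/\rho)m^2+C(1+m)$, which is bounded above uniformly in $m$ and $n$. Hence
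\[
\frac{d^+Y}{dt}\le CY+\frac Cn .
\]
Since $Y(0)\to0$ and $\rho$ is arbitrarily large, $G_n\to G$ locally uniformly in $q$.

Thus $G$ has nonnegative coefficients. By Hurwitz's theorem, it has no zeros outside $(-\infty,0]$. At the origin,
\[
\partial_tG(0,t)=\beta\,\partial G(0,t)-Da^2G(0,t)\ge-Da^2G(0,t),
\]
so $G(0,t)>0$. All zeros of $F$ therefore lie in $(-\infty,-a(t))$, and $Z_m=\partial^mG(a,t)\ge0$. $\square$

\end{document}
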